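# A Gap Theorem for Bounded Projection Matrix Approximation with Applications to Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded projection matrix approximation fits a rank-$K$ projection with entries in $[0,\beta]$ to a similarity matrix $A$. In practice the bounds are replaced by a quadratic penalty of large weight $\lambda$, and an algorithm returns a stationary point. This paper asks whether such a point is nearly feasible. For the nonnegativity constraint we prove a gap theorem: the violation at a stationary point either exceeds an absolute constant or is $O((K\|A\|/\lambda)^{2/3})$. At a global minimizer it is $O(K\|A\|/\lambda)$. Both rates are sharp, and the constants depend on neither the dimension nor the rank. The first alternative does occur, even at local minimizers. Finally, the upper bound used for balanced communities destroys the gap and slows the global rate to $\lambda^{-2/3}$.

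## I. Introduction

Many clustering methods begin by approximating a symmetric similarity matrix $A\in\mathbb R^{n\times n}$ by an element of $\mathcal P_K$, the set of orthogonal projections of rank $K$. The projection that encodes a partition has small nonnegative entries. For this reason Zhai, Chen and Sun [1] proposed the problem

$$\min\{\|A-X\|_{\rm F}^2:\ X\in\mathcal P_K,\ 0\le X_{ij}\le\beta\}\tag{1}$$

and its relaxation

$$\min_{X\in\mathcal P_K}f(X)=\|A-X\|_{\rm F}^2+\lambda\Phi(X),\qquad \Phi(X)=\sum_{ij}g(X_{ij}),\tag{2}$$

where $g(x)=\max\{-x,0\}^2+\max\{x-\beta,0\}^2$. They solve (2) by the alternating direction method of multipliers (ADMM), with $\lambda$ as large as $10^8$, and show that its limit points are stationary.

The usual justification of a large $\lambda$ concerns global minimizers, which ADMM need not find. This leaves a basic question: *does a large $\lambda$ enforce the bounds at stationary points, and how large must it be?* We answer as follows.

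1. For the lower bound alone, a stationary point is either infeasible by an absolute constant or feasible up to $O((K\|A\|/\lambda)^{2/3})$ (Theorem 1).
2. At global minimizers the rate is $O(K\|A\|/\lambda)$. Moreover, the unsquared violation is an exact penalty at a weight of order $K\|A\|$ (Theorem 2).
3. For the balanced choice $\beta=K/n$ there is no gap, and the sharp exponent at global minimizers is $2/3$ (Section IV).
4. In both settings there are local minimizers, fixed by ADMM, whose penalty stays at least $21/25$ as $\lambda\to\infty$ (Theorem 4).

For fixed $n$ and $K$, the semialgebraic function $\Phi$ has finitely many critical values, so some gap exists. The point of Theorem 1 is that the gap is uniform. We do not determine its optimal size, and the constant produced by our proof is very small.

### A. Related Work

Problem (2) was extended to other entrywise penalties in [2]. Liang and Zhai [3] derive its optimality conditions and describe its landscape for small $\lambda$. Our regime is the opposite one.

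A second line of work studies nonnegative matrices with orthonormal columns. Jiang et al. [4] and Chen, He and Zhang [5] prove error bounds with exponent $1/2$, which is sharp, and deduce exact penalty theorems. An error bound of this kind does not exclude infeasible stationary points, and it gives exactness for the square root of the violation. Theorem 2 reaches exponent one by measuring the distance to the convex hull. Xiao and Liu [6] prove a "feasible or far" alternative for a penalty on the orthogonality constraint. Their feasible set is a smooth manifold, whereas ours is singular. For translation-invariant projections, our gap is related to Saeki's gap in the norms of idempotent measures [7].

Our proofs need a preliminary rounding step. Higher-order Cheeger inequalities [8], [9] provide such roundings with losses that grow with $K$, so we prove the version we need. Its alternation between adding a cluster and reducing the error follows Kitaev's scheme for approximate $C^*$-algebras [10]. Rounding by the largest entry of a row appears in [4], and randomized rounding goes back to [11].

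## II. Almost Nonnegative Projection Matrices

In this section, we fix notation and then extract $K$ clusters from any projection with a small negative part.

### A. Notation

We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $J$ for the all-ones matrix. The relations $\le,\ge$ between matrices are entrywise. If $0\le S\le T$, then $\|S\|\le\|T\|$. The constants $c,C,C_1$ and those in $O(\cdot)$ are absolute. The constant $c>0$ will be decreased finitely many times.

For $X\in\mathcal P_K$, define entrywise

$$P=\max\{X,0\},\qquad N=\max\{-X,0\},\qquad E=\max\{X-\beta,0\},$$

and put $\nu=\|N\|$ and $\delta=\|N\|_{\rm F}$. Thus $\Phi(X)=\delta^2+\|E\|_{\rm F}^2$, and $E=0$ if $\beta\ge1$. Since $P=X+N$, we have $\|P\|\le1+\nu$ and

$$P^2-P=XN+NX+N^2-N.\tag{3}$$

Let $\mathcal P_K^+$ be the set of nonnegative elements of $\mathcal P_K$. These are the matrices $ZZ^\top$ where $Z\ge0$ has $K$ orthonormal, hence disjointly supported, columns [12].

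The tangent vectors at $X$ are the matrices $D+D^\top$ with $D=(I-X)DX$. The point $X$ is *stationary* for (2) if $A+\lambda(N-E)$ is orthogonal to all of them, or equivalently commutes with $X$.

### B. Rounding

For a nonempty index set $S$, let $\mu(S)$ be the largest eigenvalue of the principal submatrix $P[S]$. An *$(m,t)$-family* consists of disjoint nonempty sets $S_1,\dots,S_m$ with $\mu_a:=\mu(S_a)\ge1-t$.

Given such a family, let $z_a\ge0$ be a unit top eigenvector of $P[S_a]$, extended by zero. Put $Z=[z_1,\dots,z_m]$, $M=\operatorname{diag}(\mu_a)$, and

$$H=PZ=ZM+R,\qquad B=Z^\top R=Z^\top PZ-M.$$

We denote the columns of $H$ and $R$ by $h_a$ and $r_a$. The eigenvector equation shows that $r_a$ vanishes on $S_a$. Hence $R\ge0$, and $B\ge0$ is symmetric with zero diagonal. Let $Q$ be the off-diagonal part of $H^\top H$.

First, we show that $Q$ is of order $\nu$ even when $t$ is not.

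**Lemma 1.** *If $\nu\le t\le1/4$, every $(m,t)$-family satisfies*

$$\|I-M\|\le t,\quad\|B\|\le2t,\quad\|(I-X)Z\|\le2\sqrt t,\quad\|R\|\le3\sqrt t.$$

*Moreover, $\|Q\|=O(\nu)$ and $\|B\|_{\rm F}=O(\delta)$.*

*Proof.* We have $1-t\le\mu_a\le1+\nu$. Since $B\ge0$, its norm is its largest eigenvalue, which is at most $\|M+B\|-\min_a\mu_a\le2t$. Therefore

$$Z^\top XZ=M+B-Z^\top NZ\succeq(1-4t)I,$$

which gives the third bound. The fourth follows from $R=NZ-(I-X)Z+Z(I-M)$.

Let $L$ be the off-diagonal part of $Z^\top(P^2-P)Z$. By (3), $\|L\|=O(\nu)$ and $\|L\|_{\rm F}=O(\delta)$. Computing $H^\top H=Z^\top P^2Z$ in two ways gives, for $a\ne b$,

$$B_{ab}+L_{ab}=Q_{ab}=(\mu_a+\mu_b)B_{ab}+(R^\top R)_{ab}\ge\tfrac32B_{ab}.$$

Thus $0\le B\le2L$ and $0\le Q\le3L$. ∎

Next, we improve a coarse family.

**Lemma 2.** *If $\nu\le c$ and an $(m,1/4)$-family exists, then an $(m,C_1\nu)$-family exists, where $C_1\ge1$.*

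*Proof.* Let $w=\sum_{k\ge0}(Q/(2\|Q\|))^k\mathbf1$, or $w=\mathbf1$ if $Q=0$. Then $w>0$ and $Qw\le2\|Q\|w$. Assign each index $i$ to one set $T_a$ for which $w_aH_{ia}$ is largest. Then

$$\sum_{i\notin T_a}H_{ia}^2\le\sum_iH_{ia}\sum_{b\ne a}\frac{w_b}{w_a}H_{ib}=\frac{(Qw)_a}{w_a}=O(\nu).$$

Also $\|h_a\|\ge3/4$ and $\|(I-X)h_a\|=\|(I-X)Nz_a\|\le\nu$. So the restriction $v\ge0$ of $h_a$ to $T_a$ satisfies $\|v\|\ge1/2$ and $\|(I-X)v\|^2=O(\nu)$. Since $v^\top Pv\ge v^\top Xv$, we obtain $\mu(T_a)\ge1-O(\nu)$. ∎

We now add one set to a good family.

**Lemma 3.** *If $\nu\le c$, $1\le m<K$, and an $(m,C_1\nu)$-family exists, then an $(m+1,1/4)$-family exists.*

*Proof.* Choose a unit vector $v$ in the range of $X$ with $Z^\top v=0$. Let $y_a$ be the norm of the restriction of $v$ to $S_a$, and let $u=Zy$. Then $\|y\|\le1$, and $\|Pu-u\|=O(\sqrt\nu)$ by Lemma 1.

Put $\varepsilon=1/25$ and

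$$\psi(s)=\sum_{i:\,|v_i|>su_i}|v_i|u_i.$$

Since $\int_0^\infty\psi\le\|v\|^2=1$, some $s\in[1/\varepsilon,e^{1/\varepsilon}/\varepsilon]$ satisfies $s\psi(s)\le\varepsilon$. Define $T_a=\{i\in S_a:|v_i|\le su_i\}$, and let $T_0$ contain all remaining indices. Let $P_0$ be the block-diagonal part of $P$ for the partition $T_0,\dots,T_m$. Using $|v|\le su$ outside $T_0$, we get

$$v^\top(P-P_0)v\le s^2y^\top By+2s\sum_{i\in T_0}|v_i|(Pu)_i\le2\varepsilon+O(\sqrt\nu).$$

The matrix $G=(1+\nu)I-P_0$ is positive semidefinite with norm at most $4$. Since $v^\top Pv\ge1-\nu$, we have $v^\top Gv\le4\varepsilon$ for small $c$.

Let $z_a'$ be the restriction of $z_a$ to $T_a$. On $S_a\setminus T_a$ we have $|v|>sy_az_a$, so $\|z_a-z_a'\|\le1/s\le\varepsilon$. (If $y_a=0$, this set is empty.) The supports are disjoint, so $\|Z-Z'\|\le\varepsilon$. The matrix $Z'^\top GZ'$ is diagonal, with entries

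$$z_a'^\top\big((1+\nu)I-P\big)z_a'\le\big(\sqrt{2C_1\nu}+2\varepsilon\big)^2\le9\varepsilon^2.$$

In particular, $\mu(T_a)\ge3/4$ for $a\ge1$. Also $\|G^{1/2}Z\|\le5\varepsilon$, so

$$\|G^{1/2}[Z,v]\|^2\le25\varepsilon^2+4\varepsilon=1/5.$$

Hence $P_0$ has at least $m+1$ eigenvalues that are at least $3/4$.

If one of them comes from $T_0$, add $T_0$ to the family. Otherwise some $P[T_a]$ has two of them. Take a nonnegative top eigenvector and an orthogonal eigenvector $\phi$ with eigenvalue $\theta\ge3/4$. If $\phi$ has one sign, the two vectors have disjoint supports, and we replace $T_a$ by these supports. If not, its positive and negative parts satisfy $P\phi_\pm\ge\theta\phi_\pm$, and we replace $T_a$ by their supports. ∎

**Lemma 4.** *If $\nu\le c$, a $(K,C_1\nu)$-family exists. Consequently, every $X\in\mathcal P_K$ is within spectral distance $C\sqrt\nu$ of $\mathcal P_K^+$.*

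*Proof.* The full index set is a $(1,\nu)$-family. Apply Lemmas 3 and 2 alternately. The constant $C_1$ is restored at every step. For projections of equal rank, $\|X-ZZ^\top\|=\|(I-X)Z\|$, so Lemma 1 gives the distance bound. If $\nu>c$, the bound is trivial. ∎

## III. Feasibility Theory

This section contains the main results. Whenever $\nu\le c$, we fix the family from Lemma 4 and write

$$\Pi=ZZ^\top,\qquad U=XZ=H-NZ,\qquad W=(I-X)Z.$$

Then $\|W\|=O(\sqrt\nu)$, and

$$X=U(I+\Gamma)U^\top,\qquad\Gamma=(I-W^\top W)^{-1}-I,\qquad\|\Gamma\|=O(\nu).\tag{4}$$

### A. Stationary Points

We first show that moving toward $\Pi$ decreases the negative part. Closeness alone does not give this, because the curvature of $\mathcal P_K$ contributes terms of order $\|X-\Pi\|^2$, which can be as large as $\nu$. The proof uses the signs of these terms.

**Lemma 5.** *If $\nu\le c$, the tangent vector $\Delta=(I-X)\Pi X+X\Pi(I-X)$ satisfies*

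$$\langle N,\Delta\rangle\ge\big(1-O(\sqrt\nu)\big)\delta^2,\qquad\|\Delta\|_*=O(K\sqrt\nu).$$

*Proof.* The second bound holds because $(I-X)\Pi X$ has rank at most $K$ and norm $O(\sqrt\nu)$. For the first, expansion gives

$$\Delta=\Pi-X+U\Gamma U^\top-WW^\top.$$

We have $\langle N,\Pi\rangle\ge0$ and $\langle N,-X\rangle=\delta^2$. It remains to treat the last two terms. Write $W=W_0+NZ$, where $W_0=Z(I-M)-R$ has norm $O(\sqrt\nu)$.

*The term $U\Gamma U^\top$.* Put $\Xi=(I-M)^2+R^\top R\ge0$. Then $\|\Xi\|=O(\nu)$ and

$$W_0^\top W_0=\Xi-(I-M)B-B(I-M).$$

Since $\|B\|_{\rm F}$ and $\|NZ\|_{\rm F}$ are $O(\delta)$, it follows that $\|W^\top W-\Xi\|_{\rm F}=O(\sqrt\nu\,\delta)$. By the resolvent identity, the matrix $\Omega=\sum_{k\ge1}\Xi^k\ge0$ satisfies

$$\|\Gamma-\Omega\|_{\rm F}=O(\sqrt\nu\,\delta),\qquad\|\Omega\|=O(\nu).$$

Substitute $U=H-NZ$ and discard the entrywise nonnegative terms. This gives

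$$\langle N,U\Omega U^\top\rangle\ge-2\langle N,NZ\Omega H^\top\rangle\ge-O(\nu)\delta^2.$$

Therefore

$$\langle N,U\Gamma U^\top\rangle\ge-O(\sqrt\nu)\delta^2.\tag{5}$$

*The term $WW^\top$.* Let $\kappa=\langle N,HH^\top\rangle\ge0$. By (4) and (5),

$$-\delta^2=\langle N,X\rangle\ge\langle N,UU^\top\rangle-O(\sqrt\nu)\delta^2\ge\kappa-O(\delta^2),$$

so $\kappa=O(\delta^2)$.

The identity $(P-N)^2=P-N$ reads $N+P^2+N^2=PN+NP+P$. Since $P$ vanishes wherever $N$ is positive, we obtain the entrywise inequality

$$N\le PN+NP.$$

Moreover, $PR=H(I-M)+(P^2-P)Z$ and $0\le R\le H$. Hence, by (3),

$$\langle N,RR^\top\rangle\le2\langle PR,NR\rangle\le O(\nu)\kappa+O(\delta)\|NR\|_{\rm F}=O(\sqrt\nu)\delta^2.$$

Since $Z\le2H$, the entries of $W_0$ are bounded in absolute value by those of $2C_1\nu H+R$. Thus

$$\langle N,W_0W_0^\top\rangle\le O(\nu)\kappa+\langle N,RR^\top\rangle=O(\sqrt\nu)\delta^2.$$

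Finally, $\|WW^\top-W_0W_0^\top\|_{\rm F}=O(\sqrt\nu\,\delta)$. Hence $\langle N,WW^\top\rangle\le O(\sqrt\nu)\delta^2$, which together with (5) proves the lemma. ∎

**Theorem 1.** *Let $X$ be a stationary point of (2), for any $n,K,A,\lambda,\beta$, and put $\theta=K(\|A\|/\lambda+\|E\|)$. Then either $\|N\|>c$, or*

$$\|N\|_{\rm F}\le C\theta^{2/3}\qquad\text{and}\qquad\min_{\Pi\in\mathcal P_K^+}\|X-\Pi\|\le C\theta^{1/3}.$$

*If $\beta\ge1$, then $\theta=K\|A\|/\lambda$. In particular, every critical point of $\|N\|_{\rm F}^2$ on $\mathcal P_K$ with $\|N\|\le c$ is nonnegative.*

*Proof.* Suppose $\nu\le c$. Lemma 5 and stationarity give

$$\tfrac12\delta^2\le\langle N,\Delta\rangle=\langle E-A/\lambda,\Delta\rangle\le O(\theta\sqrt\nu)\le O(\theta\sqrt\delta).$$

This bounds $\delta$, and Lemma 4 bounds the distance. The last statement is the case $A=0$, $\beta=1$. ∎

We apply this to the ADMM of [1], with $\rho=4\lambda$. It minimizes

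$$\mathcal L=\|A-X\|_{\rm F}^2+\lambda\Phi(Y)+\langle\Lambda,X-Y\rangle+2\lambda\|X-Y\|_{\rm F}^2$$

over $X\in\mathcal P_K$, then over $Y$, and then adds $4\lambda(X-Y)$ to $\Lambda$. Start from $Y^0=X^0$ and $\Lambda^0=\lambda g'(Y^0)$. Then $\Lambda^k=\lambda g'(Y^k)$ for all $k$, the values $\mathcal L^k$ are nonincreasing, and all limit points are stationary [1, Lemma 2 and Theorem 1].

**Corollary 1.** *Let $\beta\ge1$, $\Phi(X^0)\le c^2/4$ and $\lambda\ge6K\|A\|/c^2$. Then every limit point of ADMM satisfies the second alternative of Theorem 1.*

*Proof.* Since $g'$ is $2$-Lipschitz, $g(x)\le g(y)+g'(y)(x-y)+(x-y)^2$. Hence $f(X^k)\le\mathcal L^k\le\mathcal L^0=f(X^0)$. (This bound also replaces a step in the proof of [1, Theorem 1], where convexity is used in the wrong direction.) It follows that $\Phi(X^k)\le c^2/4+4K\|A\|/\lambda\le c^2$. ∎

### B. Global Minimizers

The distance to $\mathcal P_K^+$ can be of order $\sqrt\nu$. However, the fitting term is affine on $\mathcal P_K$, so only the distance to the convex hull matters. That distance is linear in $\nu$.

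**Theorem 2.** *Every $X\in\mathcal P_K$ satisfies*

$$\min_{S\in\operatorname{conv}\mathcal P_K^+}\|X-S\|_*\le CK\|N\|.\tag{6}$$

*Consequently, for $\beta\ge1$:*

1. *every global minimizer of (2) satisfies $\|N\|_{\rm F}\le2CK\|A\|/\lambda$;*
2. *if $\gamma>2CK\|A\|$, the minimizers of $\|A-X\|_{\rm F}^2+\gamma\|N\|$ over $\mathcal P_K$ are exactly the solutions of (1).*

*Proof.* The left side of (6) is at most $2K$, so we may assume $\nu\le c$. By (4), $X-HH^\top$ has norm $O(\nu)$ and rank at most $2K$. Thus $\|X-HH^\top\|_*=O(K\nu)$. Lemma 1 also gives $\|h_a\|^2=1+O(\nu)$.

Let $\sigma_i=\sum_aH_{ia}$, and let $p_{ia}=H_{ia}/\sigma_i$ for nonzero rows. Form a random matrix $\widehat H$ with independent rows, where row $i$ equals $\sigma_ie_a^\top$ with probability $p_{ia}$ and zero rows stay zero. Then $\mathbb E\widehat H=H$. The matrix $\mathbb E\widehat H\widehat H^\top-HH^\top$ is diagonal and nonnegative, with trace

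$$q=\sum_{i,a}\sigma_i^2p_{ia}(1-p_{ia})=\mathbf1^\top Q\mathbf1=O(K\nu).$$

Each $\|\hat h_a\|^2$ is a sum of Bernoulli variables with weights $\sigma_i^2$. Its mean is $\|h_a\|^2+\sum_i\sigma_i^2p_{ia}(1-p_{ia})$, and its mean absolute deviation is at most $2\sum_i\sigma_i^2p_{ia}(1-p_{ia})$. So $d=\sum_a\big|\|\hat h_a\|^2-1\big|$ satisfies

$$\mathbb Ed\le3q+O(K\nu)=O(K\nu).$$

The columns of $\widehat H$ have disjoint supports. Normalizing the nonzero columns gives a nonnegative projection within nuclear distance $d$ of $\widehat H\widehat H^\top$, of rank at least $K-d$. While the rank is below $K$, we can raise it by one, either by adding an unused coordinate or by splitting a support in two. Each such step costs at most $3$ in nuclear norm. We obtain $\widehat\Pi\in\mathcal P_K^+$ with $\|\widehat\Pi-\widehat H\widehat H^\top\|_*\le4d$. Then $S=\mathbb E\widehat\Pi$ proves (6).

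Let $f_0$ be the optimal value of (1). By (6), every $X\in\mathcal P_K$ satisfies

$$\|A-X\|_{\rm F}^2\ge f_0-2CK\|A\|\nu.\tag{7}$$

This proves the second consequence. At a global minimizer of (2) it gives $\lambda\delta^2\le2CK\|A\|\nu$, which proves the first. ∎

## IV. Community Detection

In this section, we take $\beta=K/n$, the choice recommended in [1] for balanced communities, and assume that $\ell=n/K$ is an integer. A *balanced partition matrix* has the form $\sum_a\mathbf1_{T_a}\mathbf1_{T_a}^\top/\ell$, where $T_1,\dots,T_K$ partition the indices into sets of size $\ell$. Such matrices are feasible for (1).

The active upper bound removes the gap. For $K,\ell\ge2$, let $X$ be the projection of a partition with sizes $\ell-1,\ell+1,\ell,\dots,\ell$, and let $A=X$. Then $N=0$, and $E$ is a multiple of one block of $X$. So $X$ is stationary for every $\lambda$, although $\sqrt{\Phi(X)}=1/\ell$ is positive and can be arbitrarily small.

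The upper bound also slows the convergence of global minimizers.

**Theorem 3.** *For every global minimizer $X$ of (2) with $\beta=K/n$, there is a balanced partition matrix $\Pi$ such that*

$$\sqrt{\Phi(X)}+\frac1K\|X-\Pi\|_{\rm F}^2\le C\Big(\frac{K\|A\|}{\lambda}\Big)^{2/3}.$$

*For each fixed $K$, the exponent $2/3$ cannot be improved uniformly in $n$.*

*Proof.* We first show that every $X\in\mathcal P_K$ admits a balanced $\Pi$ with

$$\|X-\Pi\|_{\rm F}^2=O(K\eta),\qquad\eta=\nu+\|E\|.\tag{8}$$

We may assume $\eta\le c$ and use Lemma 4. From $P\le J/\ell+E$ we get

$$|S_a|\ge\|z_a\|_1^2\ge(1-O(\eta))\ell.$$

Since $\sum_a|S_a|\le n$, this implies $\sum_a(|S_a|-\ell)_+=O(\eta n)$. Keep the $\min\{\ell,|S_a|\}$ indices of $S_a$ where $z_a$ is largest, and complete these sets to a balanced partition $T_1,\dots,T_K$. Then

$$\frac{\langle z_a,\mathbf1_{T_a}\rangle^2}{\ell}\ge\frac{\|z_a\|_1^2}{\ell}\min\Big\{1,\frac{\ell}{|S_a|}\Big\}^2\ge1-O(\eta)-\frac{2(|S_a|-\ell)_+}{\ell}.$$

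Summing gives $\|ZZ^\top-\Pi\|_{\rm F}^2=O(K\eta)$. Since $\|X-ZZ^\top\|_{\rm F}^2=O(K\nu)$, (8) follows.

As $X-\Pi$ has rank at most $2K$ and $\eta\le\sqrt{2\Phi(X)}$, we deduce

$$\langle A,X-\Pi\rangle\le O\big(K\|A\|\Phi(X)^{1/4}\big).\tag{9}$$

At a global minimizer, $\lambda\Phi(X)\le2\langle A,X-\Pi\rangle$. Together with (8) and (9), this proves the bound.

For sharpness, let $t\in(0,1)$ with $t^2\ell$ an integer. Delete $t^2\ell$ indices from each class of a balanced partition, and call the deleted set $T$. The projection $X'$ of the remaining classes has $\Phi(X')=Kt^4$. Take

$$A=-\frac{\mathbf1_T\mathbf1^\top+\mathbf1\mathbf1_T^\top}{tn},\qquad\lambda=\frac1{Kt^3}.$$

Then $\|A\|\le2$ and $\langle A,X'\rangle=0$, while $\langle A,\Pi\rangle=-2t$ for every balanced $\Pi$. Comparing with $X'$, a global minimizer satisfies $\langle A,X\rangle\ge-t/2$. Now (9) shows that $\sqrt{\Phi(X)}$ is at least a constant times $t^2/K^2=K^{-8/3}\lambda^{-2/3}$. ∎

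## V. Examples

We finish by showing that Theorems 1 and 2 are sharp and that the first alternative of Theorem 1 is a real obstruction.

### A. Sharpness of the Rates

Let $\beta=1$, $K\ge2$, $0<t\le1/3$ and $\tau=t/\sqrt{K-1}$. Let $V$ have the rows $e_a^\top$ for $a\le K$, followed by the rows $\tau(e_a+e_b)^\top$ for $a<b$. Put $\sigma=V\mathbf1$. The projection onto the range of $V$ is

$$X_t=pVV^\top-q\sigma\sigma^\top,\qquad p=\frac1{1+(K-2)\tau^2},\quad q=\frac{p\tau^2}{1+2t^2}.$$

Here $p\ge9/10$, $q\le p/9$ and $q\asymp t^2/K$.

If rows $i,j$ of $V$ have overlapping supports, then $(VV^\top)_{ij}\ge\sigma_i\sigma_j/4$, so $(X_t)_{ij}>0$. Otherwise $(X_t)_{ij}=-q\sigma_i\sigma_j$. Therefore $(K-1)q\le\nu\le\delta\le q\|\sigma\|^2$, and so $\nu\asymp\delta\asymp t^2$.

We claim that

$$\|X_t-\Pi\|_{\rm F}^2\ge Kt^2/8\qquad\text{for all }\Pi\in\mathcal P_K^+.\tag{10}$$

Consider the row $i$ indexed by $\{a,b\}$. If $\Pi_{ia}\Pi_{ib}=0$, one of these entries contributes at least $\tau^2/4$. Otherwise $a$ and $b$ lie in one block of $\Pi$, so $\Pi[\{a,b\}]$ is singular, whereas $X_t[\{a,b\}]\succeq I/2$. This submatrix then contributes at least $1/4$, and each of its entries is counted for at most $K-1$ pairs. Summing over the pairs proves (10).

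*Stationary points.* Let $\Pi_0=\operatorname{diag}(I_K,0)$. Then

$$N=q\sigma\sigma^\top-q\Pi_0-N',\qquad0\le N'\le4q(VV^\top-\Pi_0).$$

The last $\binom K2$ rows of $V$ form a matrix of norm $\sqrt2\,t$. Hence $\|N'\|=O(qt)$ and $\|(I-X_t)\Pi_0\|=O(t)$. Since $(I-X_t)\sigma=0$, we get $\|(I-X_t)N\|=O(t^3/K)$. Thus $X_t$ is stationary for

$$A=-\lambda\big[(I-X_t)NX_t+X_tN(I-X_t)\big],$$

with $\theta=O(t^3)$. Its violation has order $t^2$, and by (10) its spectral distance from $\mathcal P_K^+$ is at least $t/4$. Both bounds in Theorem 1 are therefore sharp for every $K\ge2$.

*Global minimizers.* Take $A=X_t$ and $\lambda=c'K/t^2$, with $c'$ an absolute constant so small that $f(X_t)\le Kt^2/16$. By (7) and (10), every global minimizer has $\nu$ at least a constant times $t^2\asymp K\|A\|/\lambda$. Similarly, $X_t$ beats every feasible point under the penalty $\gamma\|N\|$ when $\gamma$ is a small multiple of $K$. So both consequences in Theorem 2 are sharp.

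### B. Infeasible Local Minimizers

Let $G$ be the adjacency matrix of the Hoffman–Singleton graph [13]. This graph is $7$-regular on $50$ vertices. Adjacent vertices have no common neighbor, and distinct nonadjacent vertices have exactly one. The eigenvalues are $7,2,-3$, with multiplicities $1,28,21$. Hence

$$X_*=\frac{G+3I}5-\frac J{50}\in\mathcal P_{29}.$$

Its entries are $29/50$ on the diagonal, $9/50$ on edges, and $-1/50$ elsewhere. Its negative part $N_*=(J-I-G)/50$ commutes with it. The eigenvalues of $N_*$ are $42/50$ and $-3/50$ on the range of $X_*$, and $2/50$ on the kernel. Also $\|N_*\|_{\rm F}^2=21/25$.

**Theorem 4.** *Let $K=29$, $n=50r$ and $X=X_*\otimes J_r/r$. Suppose that $\beta=K/n$, or that $r=1$ and $\beta=1$. Then $X$ is a strict local minimizer of $\Phi$. For every $A$ and all sufficiently large $\lambda$, problem (2) has a local minimizer $X_\lambda$ with $\Phi(X_\lambda)\ge21/25$ that is a fixed point of ADMM.*

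Problem (1) is feasible here if $\beta=1$ or if $29$ divides $r$.

*Proof.* Near $X$, the elements of $\mathcal P_K$ have the form

$$X+\Delta+DD^\top-D^\top D+O(\|D\|^3),\qquad D=(I-X)DX,\quad\Delta=D+D^\top.$$

In this expansion only, the remainder may depend on $n$. Since $\langle N,\Delta\rangle=0$, the change in $\Phi$ is, up to third order,

$$\mathcal Q(D)+\sum_{X_{ij}=\beta}(\Delta_{ij})_+^2,\qquad\mathcal Q(D)=\sum_{X_{ij}<0}\Delta_{ij}^2-2\langle N,DD^\top-D^\top D\rangle.\tag{11}$$

By homogeneity and compactness, it suffices to show that the first expression in (11) is positive for $D\ne0$.

*The case $r=1$.* Let $S$ be the part of $\Delta$ on the diagonal and the edges. The $(x,y)$ entry of $GS-SG$ is $S_{yy}-S_{xx}$ if $x,y$ are adjacent. It is $S_{zy}-S_{zx}$ if they have the common neighbor $z$, and it is zero if $x=y$. Since $7I-G\preceq10I$,

$$\|GS-SG\|_{\rm F}^2\le20\sum_xS_{xx}^2+14\sum_{x\ne y}S_{xy}^2\le20\|S\|_{\rm F}^2.$$

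The eigenvalues of $G$ on the range and on the kernel of $X$ differ by at least $5$. So the left side is at least $50\|(I-X)SX\|_{\rm F}^2$. Combining this with $\|S\|_{\rm F}^2=2\langle(I-X)SX,D\rangle$ gives $\|S\|_{\rm F}^2\le\frac85\|D\|_{\rm F}^2$. The eigenvalues of $N_*$ now give

$$\mathcal Q(D)\ge\Big(2-\frac85-\frac4{50}-\frac6{50}\Big)\|D\|_{\rm F}^2=\frac15\|D\|_{\rm F}^2.$$

*The case $r>1$.* Write $D=D_*\otimes J_r/r+D'$, where $D_*=(I-X_*)D_*X_*$ and row $(x,k)$ of $D'$ is $\phi_{x,k}\otimes\mathbf1_r/\sqrt r$. Here $\phi_{x,k}$ lies in the range of $X_*$, and $\sum_k\phi_{x,k}=0$. These zero sums cancel all cross terms, so

$$\mathcal Q(D)=\mathcal Q_*(D_*)+2\sum_{x,k}b_x(\phi_{x,k}),\qquad b_x(\phi)=\sum_{\operatorname{dist}(x,y)=2}\phi_y^2+\phi^\top N_*\phi,$$

where $\mathcal Q_*$ is the form for $r=1$.

Call a vector *radial* if it depends only on the distance from $x$. The radial space and its orthogonal complement are invariant under $G$, under $J$, and under restriction to a distance class. So $b_x$ splits over these two spaces, and we examine each within the range of $X_*$.

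- Suppose $\phi$ is orthogonal to the radial space. Then $\phi_x=0$, and its restriction $\phi'$ to the neighbors of $x$ has sum zero. Thus $\|X_*\phi'\|^2=\frac35\|\phi'\|^2$. From $\|\phi'\|^2=\langle X_*\phi',\phi\rangle$ we get $\|\phi'\|^2\le\frac35\|\phi\|^2$. Hence $b_x(\phi)\ge(\frac25-\frac3{50})\|\phi\|^2$.
- The radial part of the range is spanned by $\mathbf1$ and $\xi_x=X_*e_x$. We have $b_x(\mathbf1)=84$. The associated bilinear form vanishes on $(\xi_x,\phi)$ for all $\phi$ in the range, since its two terms are $-(N_*\phi)_x$ and $(N_*\phi)_x$.

Therefore $\mathcal Q(D)\ge0$, with equality only if $D_*=0$ and $\phi_{x,k}=c_{x,k}\xi_x$ with $\sum_kc_{x,k}=0$. If such a $D$ is nonzero, some $c_{x,k}$ is positive. The corresponding diagonal entry of $\Delta$ is then positive, and that entry of $X$ equals $\beta$. This proves the required positivity in (11).

*Large $\lambda$.* Choose a closed neighborhood of $X$ on which $X$ is the only minimizer of $\Phi$. Since $f/\lambda\to\Phi$ uniformly, the minimizers $X_\lambda$ of $f$ on this neighborhood converge to $X$. For large $\lambda$ they are local minimizers, and $\Phi(X_\lambda)\ge21/25$.

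By stationarity, $X_\lambda$ commutes with $T_\lambda=A/\lambda+N_\lambda-E_\lambda$, whose norm tends to $42/50<1$. So $X_\lambda$ is the unique projection onto the top $K$ eigenvectors of $2X_\lambda+T_\lambda$. This is precisely the ADMM update of $X$ at $Y=X_\lambda$ and $\Lambda=\lambda g'(X_\lambda)$. The other two updates also leave this point unchanged. ∎

## References

[1] Z. Zhai, H. Chen, and Q. Sun. Bounded projection matrix approximation with applications to community detection. arXiv:2305.15430, 2023.

[2] Z. Zhai, J. Xu, M. Wu, and X. Li. Regularized projection matrix approximation with applications to community detection. arXiv:2405.16598, 2024.

[3] Z. Liang and Z. Zhai. Regularized optimization on Grassmann manifold: Theory, algorithm and applications. arXiv:2607.21039, 2026.

[4] B. Jiang, X. Meng, Z. Wen, and X. Chen. An exact penalty approach for optimization with nonnegative orthogonality constraints. arXiv:1907.12424, 2019.

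[5] X. Chen, Y. He, and Z. Zhang. Tight error bounds for the sign-constrained Stiefel manifold. arXiv:2210.05164, 2022.

[6] N. Xiao and X. Liu. Solving optimization problems over the Stiefel manifold by smooth exact penalty functions. Optimization Online, 2021.

[7] S. Saeki. On norms of idempotent measures. *Proc. Amer. Math. Soc.*, 19, 1968.

[8] J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multi-way spectral partitioning and higher-order Cheeger inequalities. In *STOC*, 2012.

[9] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan. Improved Cheeger's inequality: Analysis of spectral partitioning algorithms through higher order spectral gap. In *STOC*, 2013.

[10] A. Kitaev. Almost-idempotent quantum channels and approximate $C^*$-algebras. arXiv:2405.02434, 2024.

[11] P. Raghavan and C. D. Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7, 1987.

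[12] P. Flor. On groups of non-negative matrices. *Compositio Math.*, 21, 1969.

[13] A. J. Hoffman and R. R. Singleton. On Moore graphs with diameters 2 and 3. *IBM J. Res. Develop.*, 4, 1960.
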